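# Commutator rank and the cost of optimal multidirectional search for the generalized singular value decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multidirectional method for the generalized singular value decomposition of $(A,B)$ expands its search space with both $A^*A$ and $B^*B$, and keeps few of the available directions. We ask how many matrix-vector products it takes to do as well as the best possible sequence of $d$ such expansions. The answer is governed by the rank $r$ of the commutator of $A^*A$ and $B^*B$. In exact arithmetic, $(r+1)(8d+12)+2d$ products suffice, by extraction from a space of dimension up to $(r+1)(d+1)^2$ whose basis is never formed. We determine the worst-case cost for all $r$ and $d$ up to absolute constants. For almost every real $n\times n$ pair with commutator rank $r<n$, the diagonal and triangular factors of the full decomposition can be computed exactly with $O(\sqrt{(r+1)n})$ products, and this order is optimal. Finally, we bound the effect of inexact moments and derive, for commuting pairs, a convergence rate that does not involve the gap between generalized singular values.

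## 1 Introduction

The generalized singular value decomposition (GSVD) of a large pair $(A,B)$ is usually approximated from products with $A$, $A^*$, $B$, and $B^*$. Available methods are based on joint bidiagonalization [7, 20], Jacobi–Davidson iterations [9, 11], and LOBPCG [19]. Zwaan and Hochstenbach [21] proposed a generalized Davidson method (GDGSVD) and a multidirectional method (MDGSVD), which adds the two terms of the residual separately and then discards a direction. They also characterized locally optimal expansion vectors, but these depend on the unknown solution.

For one Hermitian matrix there is nothing to choose, since $d$ Lanczos steps search every polynomial of degree $d$. For two matrices there can be exponentially many directions. It is therefore natural to ask what it costs to match *every* sequence of $d$ multidirectional expansions, including sequences chosen with knowledge of the solution.

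Spaces generated by two matrices appear in generalized Krylov methods [10, 14] and in the generalized Lanczos process for normal matrices [6, 12]. These methods spend at least one product per basis vector. Low-rank commutators are known to limit the growth of such spaces [2, 13]. The closest work on the number of products is by Musco, Musco, Shah, Urschel, and West [17]. They estimate the two-dimensional spectral density of a normal matrix, which amounts to a commuting Hermitian pair, to accuracy $\varepsilon$ with only $O(1/\varepsilon)$ products, and they ask what survives for nearly normal matrices. Amsel et al. [1] approximately learn a matrix in a $q$-dimensional linear family from about $\sqrt q$ products. Our pairs have order $n^2$ parameters, however, because their singular vectors are unknown.

We show that a quadratic saving persists without commutativity, and we find its sharp dependence on the commutator rank $r$. In exact arithmetic and for $d\ge 2\log_2(r+1)$, matching all sequences of $d$ expansions takes order $(r+1)d$ products in the worst case. The diagonal and triangular GSVD factors of almost every real $n\times n$ pair with commutator rank $r<n$ take order $\sqrt{(r+1)n}$ products. These results count products, not total arithmetic.

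Several ingredients are borrowed. Polynomials are evaluated in the manner of Paterson and Stockmeyer [18]. Describing an operator by mixed moments on the range of a commutator is classical for hyponormal operators [15]. The lower bounds use Wishart conditioning as in [3] and a rotation argument of the kind found in [4].

Section 2 introduces the space that contains all multidirectional search spaces, and Section 3 derives the algorithm. We prove its worst-case optimality in Section 4 and treat the full GSVD in Section 5. Section 6 contains the error analysis, which Section 7 applies to a test problem from [21]. Section 8 concludes.

## 2 The complete multidirectional subspace

Let $A$ and $B$ have $n$ columns and no common nonzero null vector. A product of a vector with $A$, $A^*$, $B$, or $B^*$ counts as one MV. Write
$$
N=A^*A,\qquad M=B^*B,\qquad E=[N,M]=NM-MN,\qquad r=\operatorname{rank}E .
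$$
Let $\sigma(x)=\|Ax\|/\|Bx\|$, and let $\sigma_{\min}(\mathcal W)$ be its minimum over the nonzero vectors of a subspace $\mathcal W$. We discuss the smallest generalized singular value; exchanging $A$ and $B$ gives the largest.

For a starting space $\mathcal W_0$, define
$$
\mathcal K_0(\mathcal W_0)=\mathcal W_0,\qquad 
\mathcal K_{d+1}(\mathcal W_0)=\mathcal K_d(\mathcal W_0)+N\mathcal K_d(\mathcal W_0)+M\mathcal K_d(\mathcal W_0).
$$
A vector or matrix argument stands for its range. Modulo the current search space, the expansion vectors of GDGSVD and MDGSVD have the form $Ny+My'$ with $y,y'$ in that space. So do the optimal directions of [21, Secs. 2 and 4]. Truncations and restarts only shrink the space. After $d$ expansions, all these methods therefore search inside $\mathcal K_d(\mathcal W_0)$, and none improves on $\sigma_{\min}(\mathcal K_d(\mathcal W_0))$.

The dimension of $\mathcal K_d(w)$ can be $2^{d+1}-1$. The usual commutator expansion (cf. [2, 13]) shows that it grows at most quadratically for fixed $r$.

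**Proposition 1.** *If $\operatorname{range}(G)\supseteq\operatorname{range}(E)$, then $\mathcal K_d(G)$ is spanned by the columns of $M^jN^iG$ with $i+j\le d$.*

*Proof.* Use induction on $d$. Multiplication by $M$ preserves the stated form, and
$$
NM^jN^iG=M^jN^{i+1}G+\sum_{l<j}M^lE\,M^{j-1-l}N^iG .
$$
The columns of the $l$th summand lie in $\operatorname{range}(M^lG)$. ∎

Small $r$ is common among the test problems of [21, Sec. 7]. The first three examples there have $r=0$. If $A$ is square Toeplitz and $B$ is the first difference operator, as for Heat and Phillips, then $[A,M]$ and $[A^*,M]$ vanish outside their first and last rows and columns. Hence $E=A^*[A,M]+[A^*,M]A$ has rank at most $8$.

## 3 Extraction without a basis

Let $G$ have $\ell$ orthonormal columns spanning $\mathcal W_0+\operatorname{range}(E)$. Since $E^*=-E$,
$$
E=GJG^*,\qquad J=G^*EG .
$$
Let $t_i(\lambda)=T_i(2\lambda-1)$ be the shifted Chebyshev polynomials, and let $Z$ consist of the blocks
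$$
Z_{ij}=t_j(M)\,t_i(N)\,G,\qquad 0\le i,j\le d .
$$
By Proposition 1, $\mathcal S_d=\operatorname{range}(Z)$ contains $\mathcal K_d(\mathcal W_0)$. Forming $Z$ would take order $\ell d^2$ MVs, but the extraction needs only
$$
P_I=Z^*Z,\qquad P_N=Z^*NZ,\qquad P_M=Z^*MZ .
$$

We obtain these matrices from two ordinary block Krylov sequences, one for $N$ and one for $M$. Their inner products are the moments
$$
F_{ij}=(t_i(N)G)^*(t_j(M)G),\qquad 0\le i,j\le 2d+1 .
$$
By linearity the moments give $\langle f,g\rangle=G^*f(N)g(M)G$ for all real polynomials $f,g$ of degree at most $2d+1$. In particular, $J=\langle\lambda,\lambda\rangle-\langle\lambda,\lambda\rangle^*$.

Define coefficients $f[a,a']$ by
$$
\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'}=\sum_{a,a'}f[a,a']\,t_a(\lambda)\,t_{a'}(\lambda').
$$
For any matrix $Y$ we have $[f(N),Y]=\sum f[a,a']\,t_a(N)[N,Y]\,t_{a'}(N)$, as one checks in an eigenbasis of $N$. The same holds with $M$ in place of $N$, so
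$$
[f(N),g(M)]=\sum f[a,a']\,g[b,b']\;t_a(N)\,t_b(M)\,E\,t_{b'}(M)\,t_{a'}(N).
$$
Substituting $E=GJG^*$ splits each term into two known moments. For $\langle f,g,p\rangle=G^*f(N)g(M)p(N)G$ this gives
$$
\langle f,g,p\rangle=\langle fp,g\rangle^*+\sum f[a,a']\,g[b,b']\;\langle t_a,t_b\rangle\,J\,\langle t_{a'}p,t_{b'}\rangle^* . \tag{1}
$$
The required blocks are
$$
\begin{aligned}
Z_{ij}^*Z_{kl}&=\langle t_i,\,t_jt_l,\,t_k\rangle,\\
Z_{ij}^*MZ_{kl}&=\langle t_i,\,\lambda t_jt_l,\,t_k\rangle,\\
Z_{ij}^*NZ_{kl}&=\langle t_i,\,t_jt_l,\,\lambda t_k\rangle+\sum t_l[b,b']\;\langle t_i,t_jt_b\rangle\,J\,\langle t_k,t_{b'}\rangle^* .
\end{aligned}\tag{2}
$$
The last line follows by moving $N$ past $t_l(M)$. No degree in (1) or (2) exceeds $2d+1$.

**Algorithm 1** (Complete multidirectional extraction).

**Input:** A pair $(A,B)$, a starting space $\mathcal W_0$, and a depth $d$.
**Output:** The generalized singular values with respect to $\mathcal S_d$, and selected Ritz vectors.

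1. Apply $E$ to independent Gaussian vectors until the images become linearly dependent.
2. Let $G$ be an orthonormal basis for the span of $\mathcal W_0$ and these images.
3. Compute $t_i(N)G$ and $t_i(M)G$ for $i\le 2d+1$, and form the $F_{ij}$.
4. Assemble $P_I$, $P_N$, and $P_M$ from (1) and (2).
5. Choose $L$ with $\operatorname{rank}(P_I)$ columns such that $L^*P_IL=I$.
6. Compute the GSVD of $\big((L^*P_NL)^{1/2},(L^*P_ML)^{1/2}\big)$.
7. For a wanted right vector $\tilde x$ of this pair, partition $c=L\tilde x$ into blocks $c_{ij}$. Form $y_j=\sum_i t_i(N)Gc_{ij}$, and evaluate $x=\sum_j t_j(M)y_j$ by Clenshaw's recurrence.

**Proposition 2.** *In exact arithmetic and with probability one, Algorithm 1 computes the generalized singular values of $(A,B)$ with respect to $\mathcal S_d\supseteq\mathcal K_d(\mathcal W_0)$ using at most*
$$
8(r+1)+4(r+\dim\mathcal W_0)(2d+1)
$$
*MVs. Each right Ritz vector costs $2d$ more. In particular, $(r+1)(8d+12)+2d$ MVs give a vector $x$ with $\sigma(x)\le\sigma_{\min}(\mathcal K_d(w))$.*

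*Proof.* Almost surely, step 1 uses $r+1$ vectors, at $8$ MVs each, and finds $\operatorname{range}(E)$. Step 3 takes $4\ell(2d+1)$ MVs, where $\ell\le r+\dim\mathcal W_0$. The matrix $ZL$ is an orthonormal basis of $\mathcal S_d$, and the pair in step 6 has the same cross products as $(AZL,BZL)$. In step 7, the $y_j$ are combinations of stored vectors, and $x=Zc$ takes $d$ products with $M$. ∎

For $r=0$ the total is $10d+12$ MVs, compared with about $6d$ for $d$ iterations of MDGSVD. The algorithm stores $O(\ell(d+1))$ vectors of length $n$. Its projected problem has order up to $\ell(d+1)^2$, and solving it may dominate the running time when MVs are cheap.

## 4 Worst-case optimality

In the lower bounds, an algorithm may choose real vectors for its MVs by any measurable, adaptive, randomized rule. All other computation is free.

We first need an estimate for the Wishart matrix $S=XX^T$, where $X$ is $n\times n$ with independent standard normal entries. For a fixed unit vector $q$, write $q^TSq=\chi^2$ and $(I-qq^T)Sq=\chi\xi$. Then $\chi^2$ is chi-squared with $n$ degrees of freedom, $\xi$ is standard normal on $q^\perp$, and the Schur complement on $q^\perp$ is Wishart of order $n-1$. The three are independent [16, Thm. 3.2.10]. As in [3], we apply this fact repeatedly.

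**Proposition 3.** *Let $Q_j=[q_1\ \cdots\ q_j]$ have orthonormal columns, where $q_l$ depends only on $Sq_1,\dots,Sq_{l-1}$ and on independent randomness. If $j\le(n-1)/2$, then*
$$
\mathbb E\operatorname{trace}\big((Q_j^TSQ_j)^{-1}\big)\le \frac{2j^2}{n-1}.
$$

*Proof.* Set $H_l=Q_l^TSQ_l$, $\Pi_l=I-Q_lQ_l^T$, and
$$
\Gamma_l=H_l^{-1}Q_l^TS\Pi_l,\qquad S_l=S-SQ_lH_l^{-1}Q_l^TS .
$$
Given the earlier products, knowing $Sq_l$ is equivalent to knowing $S_{l-1}q_l$. By induction, $S_{l-1}$ is conditionally Wishart of order $n-l+1$ on $\operatorname{range}(\Pi_{l-1})$. Define $\chi$ and $\xi$ as above for $S_{l-1}$ and $q_l$. Conditionally on the past, they are independent and satisfy
$$
\mathbb E\chi^{-2}=\frac1{n-l-1},\qquad \mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2=n-l .
$$
Block inversion gives
$$
H_l^{-1}=\begin{bmatrix}H_{l-1}^{-1}&0\\0&0\end{bmatrix}+\frac{yy^T}{\chi^2},\qquad
\Gamma_l=\begin{bmatrix}\Gamma_{l-1}\Pi_l\\0\end{bmatrix}+\frac{y\xi^T}{\chi},\qquad
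y=\begin{bmatrix}-\Gamma_{l-1}q_l\\1\end{bmatrix}.
$$
Since $\|\Gamma_{l-1}\Pi_l\|_F^2+\|y\|^2=\|\Gamma_{l-1}\|_F^2+1$, the numbers $a_l=\mathbb E\|\Gamma_l\|_F^2$ satisfy
$$
(n-l-1)\,a_l\le(n-l)(a_{l-1}+1),\qquad a_0=0 .
$$
Thus $a_l\le l(n-1)/(n-l-1)\le 2l$ for $l\le j$, and
$$
\mathbb E\operatorname{trace}H_j^{-1}\le\sum_{l=1}^j\frac{a_{l-1}+1}{n-l-1}\le\frac{2}{n-1}\sum_{l=1}^j(2l-1)=\frac{2j^2}{n-1}. \qquad ∎
$$

We can now answer the question from the introduction. Define
$$
h=\min\{d,\lfloor\log_2(r+1)\rfloor\},\qquad \Phi(r,d)=2^h(d-h+1).
$$

**Proposition 4.** *Fix integers $r,d\ge0$, and consider all pairs, of any order, with commutator rank at most $r$, together with all nonzero starting vectors $w$.*

1. *In exact arithmetic, $36\,\Phi(r,d)$ MVs suffice to find, with probability one, a vector $x$ with $\sigma(x)\le\sigma_{\min}(\mathcal K_d(w))$.*
2. *Let $\gamma\ge1$. Suppose an algorithm uses at most $k$ MVs and, for every such real input, finds with probability at least $1/2$ a vector $x\ne0$ with $\sigma(x)\le\gamma\,\sigma_{\min}(\mathcal K_d(w))$. Then $k+1\ge c_0\,\Phi(r,d)/\sqrt\gamma$ for an absolute constant $c_0>0$.*

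*Proof.* For part 1, build $\mathcal K_h(w)$ explicitly. This takes at most $4\cdot2^h$ MVs, and the dimension is less than $2^{h+1}$. If $h=d$, the usual extraction takes at most $4\cdot 2^h$ more. Otherwise $r+1<2^{h+1}$, and we run Algorithm 1 with $\mathcal W_0=\mathcal K_h(w)$ and depth $d-h$. By Proposition 2, the total is at most $2^h(34(d-h)+36)$.

For part 2, let $h'=\max\{h-2,0\}$. Take a complete binary tree of height $h'$ and extend each leaf by a path down to depth $d$. The resulting tree has
$$
n\ge2^{h'}(d-h'+1)\ge\Phi(r,d)/4
$$
vertices, which we identify with the coordinate vectors. Let $w$ be the root. Let $M_1$ be the adjacency matrix of the $2^{h'}-1$ edges to right children, and $N_1$ that of all other edges. Since $\|M_1\|\le2$, we may set $B=M^{1/2}$ with $M=I+M_1/3$. For every $N$,
$$
\operatorname{rank}[N,M]\le2\operatorname{rank}M_1\le4(2^{h'}-1)\le r .
$$

Each vertex has at most one child along each kind of edge. For $N=N_1$, induction therefore shows that $\mathcal K_j(w)$ is spanned by the vertices of depth at most $j$, so $\mathcal K_d(w)=\mathbb R^n$. Some minor of the matrix of generating vectors is thus a nonzero polynomial in $N$, and $\mathcal K_d(w)=\mathbb R^n$ for almost every symmetric $N$.

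Now take $A=SB$ with $S$ Wishart. Then $N=BS^2B$ has a density, so almost surely
$$
\sigma_{\min}(\mathcal K_d(w))=\lambda_{\min}(S).
$$
Since $B$ is fixed, each MV requires at most one product with $S$. Treat $z=Bx$ as one further query. After orthonormalizing and padding the queries we obtain $Q_j$ with $j=k+1$. We may assume $j\le(n-1)/2$, because otherwise $j\ge n/2$ and we are done. We have
$$
\sigma(x)=\frac{\|Sz\|}{\|z\|}\ge\frac{z^TSz}{z^Tz}\ge\frac1{\operatorname{trace}\big((Q_j^TSQ_j)^{-1}\big)}.
$$
The variable $n\lambda_{\min}(S)$ converges in distribution [5], so there is a $C_0$ with $\mathbb P(n\lambda_{\min}(S)>C_0)\le1/4$ for all $n$. Proposition 3 and Markov's inequality yield
$$
\frac12\le\frac14+\frac{2\gamma C_0\,j^2}{n(n-1)},
$$
which proves the claim. ∎

The cost thus grows like $2^d$ until the depth reaches $\log_2(r+1)$, and only linearly afterwards.

## 5 The full GSVD

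For real nonsingular $n\times n$ matrices, the triangular GSVD is
$$
AW=U\Sigma_AR,\qquad BW=V\Sigma_BR,\qquad \Sigma_A^2+\Sigma_B^2=I,
$$
with $U,V,W$ orthogonal, $\Sigma_A,\Sigma_B$ diagonal, and $R$ upper triangular. Knowing $(\Sigma_A,\Sigma_B,R)$ is equivalent to knowing $(N,M)$ up to a simultaneous orthogonal similarity.

The commutator is now real and skew-symmetric, so its rank is even. Fix an even $r<n$ and a nonsingular skew-symmetric $r\times r$ matrix $\Omega$. Given $0<\mu_1<\dots<\mu_n$, $\nu\in\mathbb R^n$, and $Y\in\mathbb R^{n\times r}$, define
$$
M_0=\operatorname{diag}(\mu),\qquad (N_0)_{ii}=\nu_i,\qquad (N_0)_{ij}=\frac{(Y\Omega Y^T)_{ij}}{\mu_j-\mu_i}\quad(i\ne j).
$$
This form is familiar from Calogero–Moser systems [8], and it gives $[N_0,M_0]=Y\Omega Y^T$. On the open set where $N_0$ is positive definite, put
$$
A=O_AN_0^{1/2}O^T,\qquad B=O_BM_0^{1/2}O^T \tag{3}
$$
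with $O_A,O_B,O$ orthogonal. Diagonalizing $M$ shows that (3) covers every nonsingular pair with commutator rank at most $r$ in which $B$ has distinct singular values. *Almost every* refers to Lebesgue measure on $(\mu,\nu,Y)$ and Haar measure on the orthogonal factors.

**Proposition 5.** *For almost every pair (3), Algorithm 1 with a Gaussian starting vector and $d=\lceil\sqrt{n/(r+1)}\,\rceil-1$ almost surely yields $\Sigma_A$, $\Sigma_B$, and $R$ in exact arithmetic. It uses at most*
$$
8\sqrt{(r+1)n}+12(r+1)
$$
*MVs. Each right generalized singular vector costs at most $2\sqrt{n/(r+1)}$ more.*

*Proof.* By Proposition 2 it suffices to show that $\mathcal S_d=\mathbb R^n$. If $Y$ has full column rank, then $\operatorname{range}(Y\Omega Y^T)=\operatorname{range}(Y)$. We therefore need the blocks $M_0^jN_0^i[w\ \ Y]$, $i,j\le d$, to have joint rank $n$. Their minors are rational in $(\mu,\nu,Y,w)$, so it is enough that one minor is not identically zero.

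Replace $Y$ by $\varepsilon Y$, divide the corresponding columns by $\varepsilon$, and let $\varepsilon\to0$. The blocks tend to $\operatorname{diag}(\mu)^j\operatorname{diag}(\nu)^i[w\ \ Y]$. These are polynomial in the parameters, so we may test them at a point with repeated $\mu_i$.

Since $(r+1)(d+1)^2\ge n$, we can split the indices into $r+1$ groups of size at most $(d+1)^2$. Let the columns of $[w\ \ Y]$ be the indicator vectors of the groups. Within each group, let the $(\nu_i,\mu_i)$ be distinct points of a $(d+1)\times(d+1)$ grid. Tensor product interpolation then produces every coordinate vector. ∎

An MV returns $n$ numbers, so a direct parameter count does not give a matching lower bound. We will see, however, that $k$ MVs reveal at most $k(k+1)$ numbers about $(\mu,\nu,Y)$. The following proposition makes such a count valid for adaptive rules.

**Proposition 6.** *Let $\tau$ be an analytic map on a real-analytic manifold, whose differential has rank at least $D$ almost everywhere. A measurable procedure reads $m<D$ analytic scalar functions at an unknown point $z$, choosing each function from the earlier values, and outputs a finite list. Then the list contains $\tau(z)$ only for $z$ in a null set.*

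*Proof.* We use induction on $m$. For $m=0$ the list is fixed, and the level sets of $\tau$ are null. For $m>0$, consider the first function $f$ on a connected component. If $f$ is constant, omit the reading and apply the induction hypothesis. Otherwise $df\ne0$ outside a closed null set, and there the level sets of $f$ are analytic hypersurfaces. On almost all of them, $\tau$ has rank at least $D-1$ almost everywhere. Apply the induction hypothesis on these hypersurfaces, and then Fubini's theorem in local coordinates. ∎

**Proposition 7.** *If an algorithm with at most $k$ MVs computes $(\Sigma_A,\Sigma_B,R)$ exactly, with positive probability, on a set of pairs (3) of positive measure, then*
$$
k(k+1)\ge(r+2)n-\tfrac12r(r+1)\ge\tfrac12(r+1)n .
$$
*If it computes only the $n$ generalized singular values in this sense, then $k(k+1)\ge n$.*

*Proof.* Give $(\mu,\nu,Y)$ a positive density, and let $O_A,O_B,O$ be independent Haar matrices. We sample these matrices only as they are needed. For each of them we keep a hidden orthonormal list and its visible image under that matrix. Given the parameters and the lists, the three matrices are independent and uniform subject to mapping the hidden lists to the visible ones.

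Suppose that the $j$th MV is $Av$; the other three cases are analogous. It is answered in two stages.

- If $v$ is outside the span of the visible list of $O$, append its normalized orthogonal remainder. The hidden partner of this vector is uniform on the unit sphere orthogonal to the hidden list. We generate it by orthonormalizing a new Gaussian vector. Now $O^Tv$ is a known combination of hidden vectors.
- Orthogonalize $y=N_0^{1/2}O^Tv$ against the hidden list of $O_A$, and append the normalized remainder if it is nonzero. Its visible partner is uniform on the unit sphere orthogonal to the visible list, and is generated from independent randomness. The answer $O_Ay$ is the combination of visible vectors with the coefficients just computed.

Both stages preserve the stated conditional distribution. Each list has at most $j-1$ vectors beforehand, so each stage reads at most $j$ inner products of hidden vectors, including a squared norm. The entire run reads at most $k(k+1)$.

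Let $z$ consist of $(\mu,\nu,Y)$ and the hidden Gaussian vectors. Fix all other randomness so that the probability of success remains positive. Given the earlier readings, all coefficients are constants, and the next reading is an analytic function of $z$. Proposition 6 therefore applies with $m=k(k+1)$.

A correct triple $(\Sigma_A,\Sigma_B,R)$ determines $M_0$, and it determines $N_0$ up to conjugation by a diagonal sign matrix. It thus gives a finite list containing $\tau=(\mu,\nu,Y\Omega Y^T)$. For $Y$ of full rank, the differential of $Y\mapsto Y\Omega Y^T$ has kernel $\{YH: H\Omega+\Omega H^T=0\}$, of dimension $r(r+1)/2$. Hence $\tau$ has rank $(r+2)n-r(r+1)/2$.

For the last claim, let $\tau$ consist of the coefficients of the characteristic polynomial of $M_0^{-1}N_0$. This rational map has rank $n$ where $Y=0$ and the $\nu_i/\mu_i$ are distinct, and therefore almost everywhere. ∎

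Propositions 5 and 7 match up to a constant factor for the triple $(\Sigma_A,\Sigma_B,R)$. For the values alone they match only when $r$ is bounded.

## 6 Error analysis

The columns of $Z$ may be nearly dependent, so the extraction must be regularized when the moments are inexact. The same analysis covers commutators that have low rank only approximately.

Scale the pair so that $\|A\|,\|B\|\le1$, and define
$$
\theta(x)=\frac{\|Ax\|^2}{\|Ax\|^2+\|Bx\|^2}.
$$
If $(c_1,s_1)$ is the smallest generalized singular pair, then $\theta(x)-c_1^2$ is the error measure used in [21, Sec. 7]. Let $G$ be any matrix with orthonormal columns, and let $J=G^*EG$. Assume that, for some $0<\varepsilon\le1$,
$$
\|E-GJG^*\|\le\varepsilon,\qquad \|\widehat F_{ij}-F_{ij}\|\le\varepsilon\quad\text{for all }i,j. \tag{4}
$$
Let $\widehat P_N$ and $\widehat P_M$ be the Hermitian parts of the matrices assembled from the $\widehat F_{ij}$. We replace steps 5 and 6 by
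$$
\hat c\in\operatorname*{argmax}_{c\ne0}\frac{c^*(\widehat P_M-\eta I)c}{c^*(\widehat P_N+\eta I)c},\qquad \eta=176(d+1)^6\varepsilon,\qquad x=Z\hat c . \tag{5}
$$
We treat the assembly and (5) as exact, so what follows is a perturbation result and not a full rounding error analysis.

**Proposition 8.** *Assume (4). For every $c$ with $Zc\neq0$ for which the right-hand side below is less than $1$, we have $x\ne0$ and*
$$
\theta(x)\le\frac{\|AZc\|^2+2\eta\|c\|^2}{\|AZc\|^2+\|BZc\|^2}.
$$

*Proof.* Let $|f|_1$ be the sum of the absolute coefficients of $f$ in the basis $t_i$. This norm is submultiplicative and $|\lambda|_1=1$. Every bracket $\langle\cdot,\cdot\rangle$ used in (1) and (2) therefore has norm at most $1$ and error at most $\varepsilon$. With $U_i$ the Chebyshev polynomials of the second kind,
$$
\frac{T_i(u)-T_i(v)}{u-v}=U_{i-1}(u)+2\sum_{l=1}^{i-1}U_{i-1-l}(u)\,T_l(v).
$$
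The right-hand side has nonnegative Chebyshev coefficients, and they sum to $T_i'(1)=i^2$. Thus $\sum|f[a,a']|\le2(\deg f)^2|f|_1$. In each block of (2), the terms containing $J$ consequently have total weight at most $16d^2(d+1)^2$.

We have $\|J\|\le\|[N-\frac12I,M-\frac12I]\|\le\frac12$, and the computed $J$ has error at most $2\varepsilon$. Each term containing $J$ thus has error at most $8\varepsilon+\varepsilon+\varepsilon/2$. Replacing $E$ by $GJG^*$ adds at most $\varepsilon$. The error in a block is less than $176(d+1)^4\varepsilon$, and there are $(d+1)^2$ block rows and columns. Hence $\|\widehat P_N-P_N\|<\eta$ and $\|\widehat P_M-P_M\|<\eta$.

The denominator in (5) is therefore positive, and the maximum $\rho$ satisfies
$$
\rho\ge\frac{\|BZc\|^2-2\eta\|c\|^2}{\|AZc\|^2+2\eta\|c\|^2}>0,\qquad \|Bx\|^2>\rho\|Ax\|^2 .
$$
It follows that $x\ne0$ and $\theta(x)\le1/(1+\rho)$, which gives the bound. ∎

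For commuting pairs we can exhibit a good vector with small coefficients. Let $q_j$ be orthonormal common eigenvectors of $N$ and $M$, with $q_1$ belonging to $(c_1,s_1)$. Put $\alpha_j=\|Aq_j\|$, $\beta_j=\|Bq_j\|$, and
$$
\Delta=\min_{j>1}\max\{|\alpha_j-\alpha_1|,\,|\beta_j-\beta_1|\}.
$$
The usual gap compares only the ratios $\alpha_j/\beta_j$, whereas $\Delta$ compares points in the plane.

**Proposition 9.** *Let $E=0$, let $G=w$ be a unit vector, and assume (4). If $\omega=|q_1^*w|^2(\alpha_1^2+\beta_1^2)>0$, then*
$$
\theta(x)-c_1^2\le\frac{256}{\omega}\big(e^{-4d\Delta}+2\eta\big),
$$
*provided that the right-hand side is less than $s_1^2$.*

*Proof.* Since $\omega\le2$, the proviso implies $\zeta=2e^{-2d\Delta}<1/4$. Consider the Dolph–Chebyshev window
$$
\psi(\phi)=\frac{T_{2d}(\cos\phi/\cos\Delta)}{T_{2d}(1/\cos\Delta)} .
$$
Its denominator is at least $1/\zeta$, because $\operatorname{arccosh}(\sec\Delta)\ge\Delta$. Thus $-\zeta\le\psi\le1=\psi(0)$ everywhere, and $|\psi|\le\zeta$ for $\Delta\le|\phi|\le\pi-\Delta$.

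Write $\alpha_j=\cos\phi_j$ with $\phi_j\in[0,\pi/2]$. The function $\psi(\phi-\phi_1)+\psi(\phi+\phi_1)$ is even and $\pi$-periodic, so it equals $f(\cos^2\phi)$ for a polynomial $f$ of degree at most $d$. We have $|f|\le2$ on $[0,1]$ and $f(\alpha_1^2)\ge1-\zeta$. If $|\alpha_j-\alpha_1|\ge\Delta$, then both $|\phi_j-\phi_1|$ and $\phi_j+\phi_1$ lie in $[\Delta,\pi-\Delta]$, so $|f(\alpha_j^2)|\le2\zeta$.

Construct $g$ in the same way from $\beta_1$, and let $y=g(M)f(N)w=Zc$. Parseval's identity gives $\|c\|^2\le64$. The component of $y$ orthogonal to $q_1$ has norm at most $4\zeta$. The matrix $s_1^2N-c_1^2M$ annihilates $q_1$ and has norm at most $1$, so
$$
\|Ay\|^2-c_1^2\big(\|Ay\|^2+\|By\|^2\big)\le16\zeta^2 .
$$
Moreover, $\|Ay\|^2+\|By\|^2\ge(1-\zeta)^4\omega\ge\omega/4$. Now apply Proposition 8. ∎

## 7 An example

We examine the first test problem of [21, Sec. 7] analytically, as $n$ grows. After reordering and scaling, it is
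$$
A=\tfrac15\operatorname{diag}(c_j\rho_j),\qquad B=\tfrac15\operatorname{diag}(s_j\rho_j),\qquad c_j=\frac j{2n},\qquad s_j=\sqrt{1-c_j^2},
$$
where the $\rho_j$ are independent and uniform on unit intervals within $[1,5]$. We start from $w=(1,\dots,1)^T/\sqrt n$, so that $\omega\ge1/(25n)$.

If $\Delta<t$, then some point $\rho_j(c_j,s_j)$ with $j>1$ is within distance $8t$ of $\rho_1(c_1,s_1)$. Both points lie outside the open unit disk, so $|c_j-c_1|<8t$ and $|\rho_j-\rho_1|<8t$. The first inequality leaves at most $16nt$ indices, and for each of them the second has probability at most $16t$. Hence $\Delta\ge\frac1{16}\sqrt{\delta/n}$ with probability at least $1-\delta$.

For fixed $\delta$, Proposition 9 now gives an error of at most $n^{-3}$ after $O(\sqrt n\log n)$ MVs, and the moments need only $O(\log n)$ correct digits. Since $c_2^2-c_1^2=3/(4n^2)$ and $N+M$ has condition number at most $25$, the angle between $x$ and $e_1$ tends to zero.

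Compare this with the Lanczos process for $(N+M)^{-1}N=\operatorname{diag}(c_j^2)$, on which joint bidiagonalization is based. With exact inner solves and the same $w$, its vectors after $m$ steps have entries $p(j^2)$ with $\deg p\le m$. Let $3\le2m+1\le n$. The divided difference of $p$ on the $m+2$ nodes $j^2$, $j\in\{2\}\cup\{1,3,\dots,2m+1\}$, vanishes:
$$
\sum_j b_j\,p(j^2)=0,\qquad b_j^{-1}=\prod_{l\ne j}(j^2-l^2).
$$
For $j=2i+1$ we have $|b_j|^{-1}=4^m|j^2-4|\,(m-i)!\,(m+i+1)!/j$. Thus $|b_j/b_1|\le3j/(j^2-4)\le6/j$ for $j\ge3$. Also $|b_2/b_1|\le\prod l^2/(l^2-4)<3$, where the product runs over $l=3,5,\dots,2m+1$. The Cauchy–Schwarz inequality gives
$$
|p(1)|\le5\Big(\sum_{j\ge2}|p(j^2)|^2\Big)^{1/2}.
$$
So for up to $(n-1)/2$ steps, every vector in the Lanczos space makes an angle with $e_1$ whose tangent is at least $1/5$.

On this problem, separate use of $A^*A$ and $B^*B$ therefore reduces the number of MVs from at least order $n$ to $O(\sqrt n\log n)$. This is consistent with the advantage reported for MDGSVD in [21], although we do not prove that MDGSVD attains this order.

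## 8 Conclusion

In exact arithmetic, the uncomputable optimal expansions of a multidirectional method can all be matched at once. The worst-case number of MVs is $\Phi(r,d)$ up to absolute constants, and the lower bound tolerates a constant-factor loss in the singular value. For almost every real square pair with commutator rank $r<n$, the same algorithm finds $\Sigma_A$, $\Sigma_B$, and $R$ with the optimal order $\sqrt{(r+1)n}$ of MVs.

For the generalized singular values alone, the cost for almost every pair lies between the orders $\sqrt n$ and $\sqrt{(r+1)n}$, and we have not determined it for growing $r$. We have also not tested the algorithm numerically. Unlike GDGSVD and MDGSVD, it works with projected cross products, and a version that avoids them would be desirable for ill-conditioned pairs.
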